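# Global Convergence of Average Cost Policy Iteration for Queueing Networks with Release Control and Other Nonexpansive Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Policy iteration for a Markov decision process with norm-like cost is known to converge, but its limit can be suboptimal. We give conditions on the model alone under which the limit is optimal for every regular initial policy. Besides minorization and stabilizability, we require that the state space be connected by short chains of neighbors, that neighbors can be coupled so as to remain neighbors with comparable costs, and that the noise can imitate the displacement between them. The state space is general, and the improvement step may be asynchronous.**

**The same conclusion is obtained for subcritical Markovian multiclass queueing networks with linear holding cost. Here we assume either that newly arrived customers may be held back, provided some server keeps working, or that the network is nonidling with exogenous arrivals at every buffer. No fluid stability or growth condition is placed on the initial policy. When holding costs do not increase along routes, we also bound the number of iterations of Howard's algorithm. If in addition every buffer has exogenous arrivals, convergence is geometric, with a ratio independent of the initial policy.**

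***Index Terms*—Coupling, Howard's algorithm, Markov decision processes, multiclass queueing networks, Poisson equation.**

## I. Introduction

The policy iteration algorithm (PIA) of Howard [9] produces policies $w_n$, steady-state costs $\eta_n$, and relative value functions $h_n$. Meyn [11] showed that with a norm-like cost and a minorization condition, one regular initial policy suffices to run it on a general state space. All later policies are regular, and $(\eta_n,h_n)$ converges. Under continuity assumptions the limit solves the average cost optimality equation.

This does not make the limit optimal. On an infinite state space the optimality equation can have solutions whose constant exceeds the optimal cost, and the algorithm can stop at one of them. The criterion in [11, Th. 5.2] excludes this through a growth bound on the limit, which in the applications is inherited from $h_0$. For networks, [11, Th. 7.2] accordingly requires an initial policy with an $L_2$-stable fluid model, which amounts to a quadratic bound on $h_0$.

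Related results also rely on uniform stability or on a good starting point. The analysis in [8] imposes stability uniformly over policies, and [4] initializes value iteration with a Lyapunov function. The improvement bound of [5] applies near a geometrically ergodic policy, and the natural policy gradient rate of [7] requires an initial policy such as MaxWeight. Diffusions are treated in [1] and [2]. In total cost problems, the algorithm may compute only the optimum over a restricted class of policies [3].

We show that for a large class of models the limit does not depend on the initial policy at all.

1) Under a coupling condition, the iterates satisfy a comparison inequality between neighboring states (Theorem 3.1).
2) On a general state space, this gives convergence to the optimum from every regular policy, under connectivity and stabilizability conditions on the model (Theorem 4.2).
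3) The same holds for multiclass networks with release control, and for nonidling networks with arrivals at every buffer (Theorem 5.1). In these networks no suboptimal regular policy is a fixed point, and improving one state at a time is enough.
4) If holding costs do not increase along routes, Howard's algorithm obeys an iteration bound valid for every regular initial policy (Theorem 5.2).

The idea is easiest to see in a network. An extra customer can be left at the entrance while the other customers are handled by $w_n$. The resulting process spends at most a constant multiple of the time that $w_n$ spends in any state, because an arrival can always supply the extra customer. This comparison is therefore legitimate however fast $h_n$ grows. It shows that one arrival increases the limiting value function by only a negligible fraction, which excludes the spurious solutions.

Mimicking arguments are standard in queueing control [10]. Combining a shift with a Harnack inequality goes back to the theory of harmonic functions for random walks [6], and our coupling condition is a controlled relative of nonnegative coarse curvature [14]. The contribution here is their use on the iterates of the PIA, with no a priori growth bound.

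One case is not settled: networks in which idling is forbidden everywhere and some buffer has no exogenous arrivals. The re-entrant lines of [11] are covered once the improvement step is allowed to hold customers in the first buffer. For the cost used there, this leaves the optimal value unchanged.

Section II describes the algorithm, Section III proves the comparison inequality, and Section IV deduces optimality. Networks are treated in Section V, with two technical arguments deferred to the Appendixes.

## II. The Policy Iteration Algorithm

### A. The Model

The state space $\mathbf X$ and the action space are Borel spaces. At $x$ the admissible actions form the set $\mathcal A(x)$, the transition law is $P_a(x,\cdot)$, and the cost is $c(x,a)$. Policies are measurable and stationary, and $P_w,c_w$ have the usual meaning. A measurable function $d:\mathbf X\to\mathbb R_+$ gives the size of a state, and $S_r=\{d\le r\}$.

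**A1)** $c\ge1$, and $c(x,a)\to\infty$ as $d(x)\to\infty$, uniformly in $a$.

**A2)** There are a probability $\nu$ and a measurable $s:\mathbf X\to[0,1]$, vanishing outside some $S_r$, such that
$$Q_a(x,\cdot):=P_a(x,\cdot)-s(x)\nu(\cdot)\ge0 .$$
With $G_w=\sum_{t\ge0}Q_w^t$, the quantity $G_w\mathbf 1_{S_r}(x)$ is bounded uniformly in $(x,w)$ for each $r$.

Thus $Q_w$ describes the chain killed at regeneration [13]. The mean cost and mean time until regeneration are
$$V_w=G_wc_w,\qquad \tau_w=G_w1\le V_w .$$
A policy has finite steady-state cost exactly when $\nu(V_w)<\infty$, and the cost is then $\eta_w=\nu(V_w)/\nu(\tau_w)$. Let $\eta_*$ be the infimum of these costs.

We call $w$ *regular* if $\nu(V_w)<\infty$ and $V_w$ is bounded on each $S_r$. In that case $h_w=G_w(c_w-\eta_w)$ satisfies
$$h_w+\eta_w=c_w+P_wh_w,\qquad \nu(h_w)=0 .$$
Define
$$h_*(x)=\inf_{w\text{ regular}}G_w(c_w-\eta_*)(x). \tag{1}$$

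**A3)** For every regular $w$, we have $P_aV_w(x)<\infty$ for all admissible $(x,a)$, and some policy minimizes $c(x,a)+P_ah_w(x)$ at every $x$.

### B. The Algorithm and Its Limit

Let $w_0$ be regular, and let $D_0,D_1,\dots$ be measurable sets such that each state lies in infinitely many of them. A subscript $n$ refers to the policy $w_n$. Given $w_n$, choose a policy with
$$w_{n+1}(x)\in\arg\min_{a\in\mathcal A(x)}[c(x,a)+P_ah_n(x)],\qquad x\in D_n,$$
and $w_{n+1}=w_n$ elsewhere. *Howard's algorithm* is the case $D_n\equiv\mathbf X$. The gain at step $n$ is
$$\gamma_n=h_n+\eta_n-c_{n+1}-P_{n+1}h_n\ge0. \tag{2}$$

Fix $\bar\eta\ge\eta_0$ and a set $S=S_r$ outside which $c\ge2\bar\eta$. Put $N=\bar\eta\max\{1,\sup_{x,w}G_w\mathbf 1_S(x)\}$. For $0\le\eta\le\bar\eta$ we have $c-\eta\ge c/2-\bar\eta\mathbf 1_S$, so for regular $w$
$$G_w(c_w-\eta)+N\ge \tfrac12V_w. \tag{3}$$
We use the notation
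$$f_n=h_n+2N,\qquad \psi_n=G_{n+1}(c_{n+1}-\eta_n)+2N,\qquad u_n=f_n-\psi_n,$$
$$\Delta_n=\eta_n-\eta_{n+1},\qquad \alpha_n=\prod_{m\ge n}(1+2\Delta_m),\qquad g_n=\alpha_nf_n .$$

The next lemma is a version of the almost decreasing property in [11, Th. 4.4].

*Lemma 2.1:* Under A1)–A3), every $w_n$ is regular, $\eta_n$ decreases to a limit $\eta_\infty$, and
$$0\le u_n\le f_n,\qquad u_n=\gamma_n+Q_{n+1}u_n, \tag{4}$$
$$\tau_n\le2f_n,\qquad \tau_{n+1}\le2\psi_n,\qquad g_{n+1}\le\alpha_n\psi_n=g_n-\alpha_nu_n. \tag{5}$$
Consequently $g_n\downarrow g\ge0$ and $h_n\to h:=g-2N$ pointwise. The limit satisfies $\nu(h)=0$ and
$$h(x)+\eta_\infty\le c(x,a)+P_ah(x),\qquad a\in\mathcal A(x). \tag{6}$$

*Proof:* Suppose that $w_n$ is regular and $\eta_n\le\bar\eta$. Then $h_n\ge-N$ by (3). Since $\nu(h_n)=0$, we may replace $P_{n+1}$ by $Q=Q_{n+1}$ in (2) and iterate:
$$h_n\ge\sum_{j<t}Q^j(c_{n+1}-\eta_n)-NQ^t1 .$$
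As in (3), this gives $V_{n+1}\le2f_n$. Hence $w_{n+1}$ is regular and $Q^t1\to0$.

Letting $t\to\infty$ yields $u_n\ge0$. Since $\nu(u_n)=\Delta_n\nu(\tau_{n+1})$, we get $\Delta_n\ge0$. The identity in (4) follows from (2). The bounds $\psi_n\ge0$, $\tau_n\le2f_n$ and $\tau_{n+1}\le2\psi_n$ follow from (3). Finally,
$$f_{n+1}=\psi_n+\Delta_n\tau_{n+1}\le(1+2\Delta_n)\psi_n, \tag{7}$$
which completes (5).

We have $e^{2\bar\eta}\ge\alpha_n\downarrow1$ and $\gamma_n\le u_n\le g_n-g_{n+1}\to0$. Whenever $x\in D_n$,
$$h_n(x)+\eta_n-\gamma_n(x)\le c(x,a)+P_ah_n(x).$$
Dominated convergence, using $0\le f_n\le g_0$ and A3), gives (6) and $\nu(h)=0$. □

### C. A Suboptimal Limit

Some further structure is needed, even for a skip-free chain with linear cost. Take $\mathbf X=\mathbb Z_+$ and $c(x)=1+x$. From $0$ the chain moves to $1$ with probability $1/100$ and otherwise stays. At $x\ge1$ there are two actions. The *fast* action moves down with probability $2/3$ and up with probability $1/3$. The *slow* action moves down with probability $100^{-x}$ and otherwise stays.

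The slow policy is regular and has cost $3/2$. Its relative value function has increments $h(x)-h(x-1)=(x-\frac12)100^x$. Each increment exceeds twice the previous one, so the slow action is the unique minimizer at every $x\ge1$. The algorithm never leaves this policy, although the fast policy has cost $1+6/103$.

## III. Comparison of Neighboring States

Let $E\subset\mathbf X\times\mathbf X$ be a measurable set of ordered pairs, with $d(y)\le d(x)+1$ for $(x,y)\in E$. We call $y$ a *neighbor* of $x$.

Suppose that there are constants $r_1$ and $\Gamma\ge1$ with the following property. For each $(x,y)\in E$ with $d(x)>r_1$ and each $a\in\mathcal A(x)$, one can measurably choose an action $a'\in\mathcal A(y)$ and a coupling of $P_a(x,\cdot)$ with $P_{a'}(y,\cdot)$ so that:

**C1)** The coupling is concentrated on $E$.

**C2)** For every policy $w$,
$$P_{a'}(y,\cdot)\le\Gamma\,[P_a(x,\cdot)+P_aP_w(x,\cdot)].$$

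**C3)** For each $\delta>0$ there is an $r$ such that $c(y,a')\le(1+\delta)c(x,a)$ whenever $d(x)>r$.

Condition C1) says that a neighbor can shadow the controlled process. Condition C2) says that the noise can take the process wherever its shadow goes. Neither involves stability.

*Theorem 3.1:* Assume A1)–A3) and C1)–C3), and let $w_0$ be regular. For each $\delta\in(0,1]$ there is $b<\infty$ such that, for all $(x,y)\in E$,
$$g(y)\le(1+\delta)g(x)+b. \tag{8}$$
For Howard's algorithm we also have, for every $n$,
$$g_{n+1}(y)\le(1+\delta)g_n(x)+2\Gamma\,[g_n(x)-g_{n+1}(x)]+b. \tag{9}$$
The constant $b$ depends on $w_0$ only through $\bar\eta$ and a bound for $g_0$ on a set $S_r$ determined by $\bar\eta$ and $\delta$.

By (9), a large relative difference between neighbors forces the algorithm to reduce $g_n(x)$ by a definite fraction. Both inequalities come from the following lemma.

*Lemma 3.2:* Let $w$ be regular, let $0\le\eta\le\bar\eta$, and put $\psi=G_w(c_w-\eta)+2N$. Let $f,\gamma,u$ be finite nonnegative measurable functions such that:

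1) $f(y)-\gamma(y)\le c(y,a')-\eta+P_{a'}f(y)$ for all admissible $(y,a')$;
2) $\gamma+Q_wu\le u$ and $\nu(u)\le2N$;
3) $\gamma\le f\le g_0$, and $f\le u+CV_w$ for some finite $C$.

Then for $(x,y)\in E$
$$f(y)-\gamma(y)\le(1+\delta)\psi(x)+2\Gamma u(x)+6\Gamma N+\sup_{S_{r+1}}g_0,$$
where $r$ depends only on the model, $\bar\eta$ and $\delta$.

*Proof:* Write $P=P_w$, $\phi=f-\gamma$, and $v=Pu+P^2u$. By 2), $Pu\le u-\gamma+2N$. Therefore
$$v\le2u+6N,\qquad (P+P^2)\gamma\le v-Pv+4N. \tag{10}$$
By A1) and C3), we can choose $r\ge r_1$, independently of $\eta\in[0,\bar\eta]$, so that for $d(x)>r$ we have $s(x)=0$ and
$$c(y,a')-\eta+4\Gamma N\le(1+\delta)(c(x,a)-\eta). \tag{11}$$
Define on $E$
$$F(x,y)=\phi(y)-(1+\delta)\psi(x)-\Gamma v(x).$$

Suppose that $d(x)>r$. Take $a=w(x)$ and the corresponding $a'$. Since $s(x)=0$, we have $(\psi-P\psi)(x)=c(x,a)-\eta$. Condition 1), C2), (10) and (11) now give
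$$\begin{aligned}\phi(y)&\le c(y,a')-\eta+P_{a'}\phi(y)+\Gamma(P+P^2)\gamma(x)\\ &\le(1+\delta)(\psi-P\psi)(x)+\Gamma(v-Pv)(x)+P_{a'}\phi(y).\end{aligned}$$
Thus $F$ is subharmonic for the coupled chain while its first coordinate is outside $S_r$.

For the same $(x,y)$, conditions 1) and 3), C2) and (11) give
$$\phi(y)\le2c_w(x)+\Gamma v(x)+\Gamma C(P+P^2)V_w(x).$$
Now $PV_w\le V_w+\nu(V_w)$, $V_w\ge c_w\ge1$, and $\psi\ge0$. Hence $F(x,y)\le C'V_w(x)$ for some finite $C'$. If instead $d(x)\le r$, then $F(x,y)\le\sup_{S_{r+1}}g_0$.

Run the coupled chain until its first coordinate enters $S_r$. The values of $F$ along the stopped chain are integrable, by these upper bounds and the lower bound $F\ge-2\psi-\Gamma v$. No regeneration occurs outside $S_r$, so after $t$ steps
$$F(x,y)\le\sup_{S_{r+1}}g_0+C'Q_w^tV_w(x).$$
The last term is a multiple of the tail of the convergent series defining $V_w(x)$, and so tends to zero. The result follows from (10). □

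The constant $C$ does not appear in the conclusion. This is why no growth condition is needed.

*Proof of Theorem 3.1:* Apply the lemma with $w=w_n$, $\eta=\eta_\infty$, $f=g$ and $\gamma=u=0$. Condition 1) is (6). Condition 3) holds because $g\le g_n$, and $g_n$ is bounded by a multiple of $V_n$. We obtain, with $b$ independent of $n$,
$$g(y)\le(1+\delta)[f_n(x)+(\eta_n-\eta_\infty)\tau_n(x)]+b .$$
Since $\tau_n\le2g_0$, letting $n\to\infty$ proves (8).

For (9), apply the lemma with $w=w_{n+1}$, $\eta=\eta_n$ and $(f,\gamma,u)=(f_n,\gamma_n,u_n)$. Condition 1) holds because $D_n=\mathbf X$. Conditions 2) and 3) follow from (4), $\nu(f_n)=2N$, and $\psi_n\le V_{n+1}+2N$.

Multiply the conclusion by $\alpha_n\le e^{2\bar\eta}$. By (4) and (5),
$$g_{n+1}\le\alpha_n(f_n-\gamma_n),\qquad \alpha_n\psi_n\le g_n,\qquad \alpha_nu_n\le g_n-g_{n+1},$$
and (9) follows. □

## IV. Optimality

We now assume that the model admits one well-behaved policy. It is used only in the proof and need not be known to the algorithm.

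**A4)** There is a policy $w^\circ$ such that $V_{w^\circ}\le CV_w$ for a constant $C$ and all policies $w$. Moreover, for some finite function $W$ and constants $\varrho<1$, $\theta>0$,
$$Q_{w^\circ}W\le\varrho W,\qquad W\ge e^{\theta d}. \tag{12}$$

The first requirement is the growth condition of [11, Th. 5.2], imposed on a policy of our choice. The example of Section II-C satisfies A1)–A4), with $w^\circ$ the fast policy.

To verify (12), an ordinary geometric drift inequality suffices. If $W_0\ge e^{\theta d}$ and
$$P_wW_0\le\varrho_0W_0+b\mathbf 1_{S_r},\qquad\varrho_0<1, \tag{13}$$
then $W=W_0+bG_w\mathbf 1_{S_r}$ satisfies $Q_wW\le W-(1-\varrho_0)W_0$. By A2), $W$ is bounded by a multiple of $W_0$, so (12) holds for $w$.

*Lemma 4.1:* Assume A1), A2) and A4). Let $h$ be bounded below, with $\nu(h)=0$ and $h\le C'W$. Suppose that $\eta\ge0$ and $h+\eta\le c+P_ah$ for all admissible actions. Then $\eta\le\eta_*$, and $h\le G_w(c_w-\eta)$ for every regular $w$.

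*Proof:* For any policy $w$, iteration gives
$$h\le\sum_{j<t}Q_w^j(c_w-\eta)+Q_w^th .$$
Taking $w=w^\circ$ and using (12), we obtain $h\le V_{w^\circ}$. Hence $h\le CV_w$ for every $w$. The same iteration then gives $h\le G_w(c_w-\eta)$ wherever $V_w$ is finite. If $\nu(V_w)<\infty$, integration yields $0\le(\eta_w-\eta)\nu(\tau_w)$. □

The last condition is that neighbors connect the state space.

**C4)** There is a constant $C$ such that every $x$ is the endpoint of a chain $x_0,\dots,x_k=x$ with $x_0\in S_{r_1}$, $(x_{j-1},x_j)\in E$, and $k\le C(1+d(x))$.

*Theorem 4.2:* Assume A1)–A4) and C1)–C4). Then, for every regular initial policy,
$$\eta_n\downarrow\eta_*,\qquad h_n\to h_*\ \text{ pointwise}.$$

*Proof:* By (8), $g+b/\delta$ increases by a factor of at most $1+\delta$ along each link of a chain. For small $\delta$, C4) therefore bounds $g$ by a multiple of $e^{\theta d}$. Lemma 4.1 and (6) give $\eta_\infty=\eta_*$ and $h\le h_*$. Conversely, (1) gives $h_*\le h_n+(\eta_n-\eta_*)\tau_n$, and the right-hand side converges to $h$. □

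As an example, consider the marginally stable system with bounded input
$$X_{t+1}=AX_t+U_t+\xi_{t+1}$$
on Euclidean space, where $A$ is orthogonal. The inputs lie in a compact neighborhood of the origin. The cost is $1+\|x\|^p+\ell(u)$, with $p\ge1$ and $\ell\ge0$ continuous. The noise is i.i.d., with mean zero, an exponential moment, and a positive density whose logarithm is Lipschitz. Laplace and logistic noise qualify, but Gaussian noise does not.

Take $d(x)=\|x\|$ and $E=\{\|x-y\|\le1\}$, and couple with the same input and the same noise. Then C1), C3) and C4) are immediate. Bounded shifts change the density by bounded factors, and this gives C2), A2) and the integrability in A3). The minimum in A3) exists by continuity and compactness.

For A4), use the input $-\varepsilon Ax/\|x\|$. It gives $\|X_t\|$ a uniformly negative drift outside a ball, with exponentially integrable increments. Hence (13) holds with $W_0=e^{\theta\|x\|}$, and $V_{w^\circ}=O(1+\|x\|^{p+1})$. Under any policy, with probability at least $1/2$, the norm stays above $\|x\|/2$ for a time proportional to $\|x\|$. This gives the matching lower bound on $V_w$. Theorem 4.2 therefore applies to every regular nonlinear initial feedback law.

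## V. Networks

### A. The Model and the Results

There are $K$ buffers, partitioned among single-server stations, and $\mathbf X=\mathbb Z_+^K$. Buffer $k$ has exogenous arrival rate $\lambda_k\ge0$, with $\lambda\ne0$, and service rate $\mu_k>0$. A customer served at $k$ moves to $l$ with probability $R_{kl}$, or leaves with the remaining probability $R_{k0}$. The $K\times K$ matrix $R$ has spectral radius less than one. Let $e^k$ be the basis vectors, with $e^0=0$.

Normalize so that $\sum_k(\lambda_k+\mu_k)=1$. A *schedule* at $x$ is a vector $a\in\{0,1\}^K$ that selects at most one nonempty buffer at each station. The state moves by $e^k$ with probability $\lambda_k$, by $e^l-e^k$ with probability $a_k\mu_kR_{kl}$, and otherwise stays. We take
$$d(x)=|x|=\sum_kx_k,\qquad c(x)=1+\sum_k\ell_kx_k,\quad \ell_k>0 .$$
With $\bar\lambda=(I-R^T)^{-1}\lambda$, we assume that $\sum\bar\lambda_k/\mu_k<1$ at each station, the sum being over its buffers.

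The set $\mathcal A(x)$ contains every nonidling schedule and, for $x\neq0$, excludes the zero schedule. We assume one of the following.

**N1)** *Release control:* $\mathcal A(x)\subset\mathcal A(x+e^i)$ whenever $x\ne0$ and $\lambda_i>0$.

**N2)** $\mathcal A(x)$ consists of the nonidling schedules, and $\lambda_k>0$ for every $k$.

Condition N1) holds if all nonzero schedules are admissible. It also holds for the smaller family in which a station may idle only when all of its customers are in entry buffers.

Take $s=\mathbf 1_{\{0\}}$ and $\nu=P(0,\cdot)$. A policy is then regular precisely when the expected cost of emptying the network is finite from each state.

*Theorem 5.1:* Under N1) or N2), for every regular initial policy, $\eta_n\downarrow\eta_*$ and $h_n\to h_*$. The limit satisfies
$$h_*(x)+\eta_*=c(x)+\min_{a\in\mathcal A(x)}P_ah_*(x),$$
and for each $x$ the action $w_n(x)$ attains this minimum for all large $n$.

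In particular, a regular policy that is unchanged by Howard's improvement step is optimal. Taking the sets $D_n$ to be singletons shows also that any regular policy can be brought within $\varepsilon$ of the optimal cost by changing it at finitely many states.

For the rate we assume that service does not increase the expected holding cost:
$$\ell_k\ge\sum_{l=1}^KR_{kl}\ell_l,\qquad 1\le k\le K. \tag{14}$$
The total population satisfies this condition. Put $M(r)=\max_{|x|\le r}V_{w_0}(x)$.

*Theorem 5.2:* Assume (14) and either N1) or N2). There are constants $C,\kappa>0$, depending only on the network, with the following property. For each regular $w_0$ there is an $n_1$ such that Howard's algorithm satisfies, for every integer $r\ge2$,
$$\eta_n-\eta_*\le Ce^{-\kappa r}\qquad\text{whenever } n\ge n_1+C\,(r+\log M(r)).$$
If every $\lambda_k$ is positive, then $\eta_n-\eta_*=O(\varrho_1^n)$ for some $\varrho_1<1$ that does not depend on $w_0$.

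The proof is in Appendix B.

Under N1), the initial value function can grow arbitrarily fast. Consider two queues in tandem, with service rates $\mu$, arrival rate $\lambda\in(\mu/2,\mu)$, cost $1+|x|$, and all nonzero schedules admissible. Choose an odd $B$ with $\mu B/(B+1)>\lambda$, and arbitrary integers $L_j>2$. Define $w_0$ as follows.

- If $x_2\le B$, both stations work when they can, except that the first pauses at $x_2=B$.
- If $x_2>B$, only the second station works, unless $x_2=2j$ and $0<x_1<L_j$. In that case only the first works.

Each pair of levels $\{2j,2j+1\}$ above $B$ is left for good after a time with geometric tails, so $w_0$ is regular. While the process alternates between these two levels, its throughput is $\mu/2<\lambda$. Thus, from $(2,2j)$, the first queue reaches $L_j$ with probability bounded away from zero, and $V_{w_0}(2,2j)\ge\varepsilon L_j$. For rapidly growing $L_j$, the function $h_0$ is neither quadratically bounded nor integrable under the optimal stationary law.

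### B. Proof of Convergence

Conditions A1) and A3) are clear. Let $m=(I-R)^{-1}\mathbf 1$, so that $m\cdot x$ is the expected number of services owed to the customers present. Each service has a possible outcome that lowers $m\cdot x$ by at least one. From $S_r$ the network therefore empties in a bounded time with probability bounded below, uniformly over policies. This proves A2). Condition A4) is Lemma A.1.

Under N1), take $E=\{(x,x+e^i):\lambda_i>0\}$, and use the same action and the same event in both coordinates.

Under N2), take $E=\{(x,x+e^k):0\le k\le K\}$. Again use the same action, except that the extra customer is served if its station is empty at $x$. Completion of that service leaves the first coordinate unchanged and takes the second to some $x+e^l$.

In both cases C1) and C3) hold. If $X_1$ is the next value of the first coordinate, then the second is either $X_1$ or $X_1+e^i$ with $\lambda_i>0$. Every policy moves $X_1$ to $X_1+e^i$ with probability $\lambda_i$. Hence C2) holds with $\Gamma=1/\min\{\lambda_i:\lambda_i>0\}$.

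Condition C4) fails when some buffer has no arrivals. It is replaced by a comparison with the network in which arrivals are switched off.

*Lemma 5.3:* For each $\theta>0$ there are $q<1$ and $B<\infty$ such that $g(x)\le Be^{\theta|x|}$ on $\mathbf X$. For Howard's algorithm,
$$g_{2n}(x)\le\Big(B+q^n\max_{S_r}g_0\Big)e^{\theta|x|},\qquad x\in S_r. \tag{15}$$
The constant $q$ is independent of $w_0$, and $B$ depends on $w_0$ only in the manner described in Theorem 3.1.

*Proof:* Let $\bar P$ be $P_{w^\circ}$ with every arrival replaced by a null transition, and put
$$\Lambda=(\bar P+2\Gamma I)/(1+2\Gamma).$$
For Howard's algorithm, (4), (5) and the minimization give $g_{n+2}\le\alpha_0c+P_{w^\circ}g_{n+1}$. Bound the arrival terms by (9) and use the monotonicity of $g_n$:
$$g_{n+2}\le\alpha_0c+b+(1+\delta)\bar Pg_n+2\Gamma(g_n-g_{n+2}).$$
With $b'=e^{2\bar\eta}+b$, it follows that
$$g_{n+2}\le(1+\delta)\Lambda g_n+b'c. \tag{16}$$
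For general sets $D_n$, inequalities (6) and (8) show that the constant sequence $g,g,\dots$ satisfies (16).

The kernel $\Lambda$ leaves each $S_r$ invariant. Under it, $m\cdot x$ has bounded increments and a uniformly negative drift for $x\ne0$. Choose $\theta'>0$ so small that $U(x)=e^{\theta'm\cdot x}$ satisfies $U\le e^{\theta|x|}$, and $\Lambda U\le q_1U$ off the origin with $q_1<1$. Then choose $\delta$ so that $q=(1+\delta)q_1<1$. Finally, choose $B\ge g_0(0)$ with $(1-q)BU\ge b'c$.

Induction now gives $g_{2n}\le(B+q^n\max_{S_r}g_0)U$ on $S_r$. The induction step uses (16) for $x\ne0$, and $g_n(0)\le B$ at the origin. The same induction applies to the constant sequence, and letting $n\to\infty$ gives $g\le BU$. □

*Proof of Theorem 5.1:* By Lemma 5.3, Lemma 4.1 applies to the limit. As in Theorem 4.2, $\eta_\infty=\eta_*$ and $h=h_*$. Poisson's equation gives $h_n+\eta_n\ge c+\min_aP_ah_n$, and its limit together with (6) is the optimality equation. The last assertion follows because each state has finitely many actions and successors. □

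## VI. Conclusions and Extensions

For the models treated here, regularity of the initial policy guarantees optimality of the limit. Three questions remain.

1) Does Theorem 5.1 hold for nonidling networks in which some buffers have no arrivals? The coupling C1) is still available, but the extra customer can be forced into a buffer where C2) fails.
2) Is the term $\log M(r)$ in Theorem 5.2 necessary when some buffers have no arrivals?
3) Can C2) be weakened to allow Gaussian noise, for which a shift has an unbounded likelihood ratio?

## Appendix A: Two Stable Network Policies

*Lemma A.1:* There is a nonidling policy $w^\circ$ satisfying A4), with $V_{w^\circ}=O(1+|x|^2)$.

*Proof:* Choose $\varepsilon>0$ so that $v=(I-R^T)^{-1}(\lambda+\varepsilon\mathbf 1)$ satisfies $\sum v_k/\mu_k\le1$ at each station. Put
$$z=(I-R^T)^{-1}x,\qquad \zeta_k=z_k/v_k,\qquad \zeta^*=\max_k\zeta_k,\qquad \varepsilon'=\varepsilon/\max_kv_k .$$
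Then $\zeta^*$ is comparable to $|x|$, and the mean increment of $z_k$ is $\bar\lambda_k-\mu_ka_k$.

There is a random nonidling schedule that serves each nonempty buffer $k$ with probability at least $v_k/\mu_k$. Under it, $\zeta_k$ has mean increment at most $-\varepsilon'$ when $x_k>0$. When $x_k=0$,
$$z_k=(R^Tz)_k\le\zeta^*(R^Tv)_k\le\zeta^*(v_k-\varepsilon),$$
so $\zeta_k\le(1-\varepsilon')\zeta^*$.

Increments are bounded. For small $\theta$, the function $W_0=\sum_ke^{\theta\zeta_k}$ therefore has one-step mean at most
$$(1-\theta\varepsilon'/2)W_0+Ce^{\theta(1-\varepsilon')\zeta^*}.$$
Let $w^\circ$ minimize $P_aW_0$ over the nonidling schedules. Then (13) holds, and so does (12).

The function $\log W_0$ has bounded increments and grows linearly. By Jensen's inequality its drift is uniformly negative outside a finite set. The drift of its square is thus at most a negative multiple of $|x|$ outside a finite set, and A2) gives $V_{w^\circ}=O(1+|x|^2)$. Under any policy, $|x|$ falls by at most one per step, so $V_w$ has a quadratic lower bound that is uniform in $w$. □

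*Lemma A.2:* Under (14) there is a nonidling regular policy $w^*$ with $\eta_{w^*}=\eta_*$ and $h_{w^*}=h_*$. For some finite function $W_*$ and constants $\varrho<1$, $\theta>0$, it satisfies
$$Q_{w^*}W_*\le\varrho W_*,\qquad W_*\ge e^{2\theta|x|}.$$

*Proof:* The first step is the standard value iteration argument for nonidling [10], [12]. Temporarily allow all schedules, including zero, and put
$$\partial_kJ(x)=J(x+e^k)-\sum_{l=0}^KR_{kl}J(x+e^l).$$
Suppose that $\partial_kJ\ge0$, and let $a$ minimize $P_aJ(x+e^k)$. If $a$ is a schedule at $x$, using it at every $x+e^l$ gives
$$\partial_k\big(\min\nolimits_{\tilde a}P_{\tilde a}J\big)(x)\ge P_a\partial_kJ(x)\ge0 .$$
Otherwise $x_k=0$ and $a_k=1$. Using $a'=a-e^k$ instead gives the lower bound $P_{a'}\partial_kJ(x)-\mu_k\partial_kJ(x)$. This is nonnegative because $P_{a'}(x,x)\ge\mu_k$.

By (14), $\partial_kc\ge0$. Value iteration therefore shows that the $\beta$-discounted value function satisfies $\partial_kJ_\beta\ge0$ for all $k$. So adding a service never increases $P_aJ_\beta$. Since $R^t\to0$, it also follows that $J_\beta$ is nondecreasing.

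We have $0\le J_\beta-J_\beta(0)\le V_{w^\circ}$, and the discounted optimality equation at $0$ shows that $(1-\beta)J_\beta(0)$ is bounded. Along a sequence $\beta\uparrow1$ we obtain a nondecreasing function $\tilde h$ and a constant $\tilde\eta\ge0$ with
$$0\le\tilde h\le V_{w^\circ},\qquad \tilde h+\tilde\eta=c+\min_aP_a\tilde h .$$
The minimum, over all schedules, is attained by a nonidling policy $w^*$.

Put $\hat h=\tilde h-\nu(\tilde h)$. Lemma 4.1 gives $\tilde\eta\le\eta_*$ and $\hat h\le G_w(c-\tilde\eta)$ for regular $w$. Iteration as in Lemma 2.1 shows that $w^*$ is regular and $\hat h\ge G_{w^*}(c-\tilde\eta)$, whence $\eta_{w^*}\le\tilde\eta$. Thus $\tilde\eta=\eta_*=\eta_{w^*}$ and $\hat h=h_{w^*}=h_*$.

By (3) and Lemma A.1, $H=(1+\tilde h)^{1/2}$ is comparable to $1+|x|$. Outside a finite set,
$$P_{w^*}H\le(H^2-c+\eta_*)^{1/2}\le H-\varepsilon$$
for some $\varepsilon>0$. Hence $\tau_{w^*}=O(1+|x|)$.

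Let $\nabla_k(x)=\tilde h(x+e^k)-\tilde h(x)$. The schedule $w^*(x)$ is available at $x+e^k$, so $\nabla_k\le\ell_k+P_{w^*}\nabla_k$. Since $\nabla_k$ is bounded by a multiple of $V_{w^*}$, iterating until the network empties gives
$$0\le\nabla_k\le\ell_k\tau_{w^*}+\nabla_k(0)=O(1+|x|).$$
Thus $H$ has bounded increments as well as negative drift. For small $\theta'>0$, the function $e^{\theta'H}$ satisfies (13) for $w^*$, and the lemma follows. □

## Appendix B: Proof of Theorem 5.2

Take $w^*,W_*,\varrho,\theta$ from Lemma A.2. By Theorem 5.1, after finitely many steps $\eta_n\le\eta_*+1$, and $h_n\le h_*+1$ on any prescribed finite set. Restart the algorithm at such a step, with $\bar\eta=\eta_*+1$. The constants $B,q$ of Lemma 5.3 can then be chosen independently of $w_0$.

By Lemma 2.1, the new function $g_0$ is bounded by a multiple of the original $V_{w_0}$. The discarded steps and the logarithm of this multiple will be absorbed in $n_1$.

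Fix $r\ge2$. By (15), there is an $n_2\le C(1+\log\max_{S_r}g_0)$ such that
$$g_n(x)\le B'e^{\theta|x|},\qquad x\in S_r,\quad n\ge n_2, \tag{17}$$
where $B'=B+1$.

Put $\varepsilon_n=\eta_n-\eta_*$ and $y_n=h_n-h_*$. Then $\nu(y_n)=0$ and $|y_n|\le g_n$. Equations (4), (5) and (7) give
$$h_{n+1}\le h_n-\gamma_n+2\Delta_ng_n\le c-\eta_n+Q_{w^*}h_n+2\Delta_ng_n .$$
Subtracting Poisson's equation for $w^*$, we obtain
$$y_{n+1}\le Q_{w^*}y_n-\varepsilon_n+2(\varepsilon_n-\varepsilon_{n+1})g_n. \tag{18}$$
In the other direction, (1) gives
$$y_n\ge-\varepsilon_n\tau_n\ge-2\varepsilon_ng_n. \tag{19}$$

We integrate these inequalities against an occupation measure supported on $S_r$. Let $\hat Q(x,\cdot)=\mathbf 1_{\{|x|<r\}}Q_{w^*}(x,\cdot)$, and define
$$A=\frac{\nu(W_*)}{1-\sqrt\varrho},\qquad T=2AB'+1,\qquad z=\min\Big\{\varrho^{-1/2},\frac T{T-1}\Big\},\qquad \chi=\sum_{t\ge0}z^t\nu\hat Q^t .$$
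Then $\chi(W_*)\le A$, $\chi\{|x|<r\}\ge1$, and $\chi\hat Q=(\chi-\nu)/z$. For $n\ge n_2$, (17) gives
$$\chi(g_n)\le AB',\qquad \chi(g_n\mathbf 1_{\{|x|=r\}})\le AB'e^{-\theta r}.$$
Integrate (18) over $\{|x|<r\}$, and use the second bound on $\{|x|=r\}$:
$$\chi(y_{n+1})\le z^{-1}\chi(y_n)-\varepsilon_n+T(\varepsilon_n-\varepsilon_{n+1})+Te^{-\theta r}.$$
Since $T-1\le T/z$, the quantity $\Psi_n=\chi(y_n)+T\varepsilon_n$ satisfies
$$\Psi_{n+1}\le z^{-1}\Psi_n+Te^{-\theta r}.$$
We have $\Psi_{n_2}\le2T$, while (19) gives $\Psi_n\ge\varepsilon_n$. Therefore
$$\varepsilon_{n_2+r}\le2Tz^{-r}+\frac{Tz}{z-1}\,e^{-\theta r}.$$
The constants $T$, $z$ and $\theta$ depend only on the network, and $\varepsilon_n$ is nonincreasing. This proves the first assertion.

If every $\lambda_k$ is positive, then $V_{w_0}(x)\ge\lambda_kV_{w_0}(x+e^k)$ for $x\ne0$. Hence $M(r)\le M(1)(\min_k\lambda_k)^{-r}$. Taking $r$ proportional to $n$ proves the second assertion. □
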